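# RESTARTING HEAVY BALL: A SHORT PROOF OF THE SHARP RETENTION LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem determines the shortest stable restart interval for heavy ball under arbitrary switching, through its constant-order term. It also shows that the best retained fraction of momentum tends to $(3-\sqrt5)/2$. We give a short, self-contained proof of the full theorem. In one explicit basis, the two repeated-root rules are multiples of shears, the restart is a nonnegative matrix, and an average of the two shears bounds every other rule entrywise. Necessity then follows from two matrix entries, and sufficiency from one rank-one bound. No limits of matrices are taken. The same inequalities locate the optimal interval to within one step and recover three exact optima previously certified with 407 interval-arithmetic boxes.

## 1 INTRODUCTION

A heavy-ball restart multiplies the stored velocity by a fixed factor. When restarts come too often, rules that converge on their own can diverge. Anonymous (2027), called *the source* below, finds the asymptotically shortest safe interval and the factor that attains it. Its proof first localizes the optimum by a case analysis of two Jury inequalities. It then classifies the subsequential limits of the block matrices and builds a norm for the limiting family. This is the only earlier proof known to us. *Can a direct estimate at a fixed spectral margin replace the limiting analysis?*

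The underlying transient is well understood. Polyak et al. (2018) and Danilova et al. (2020) compute repeated-root peaks, and Mohammadi et al. (2021) give bounds that also cover complex roots. Topollai et al. (2026) study hard and soft periodic momentum restarts in distributed training. From the source we take the theorem statements, the two destabilizing sequences, the balance $1-r=\sqrt r$, and the final logarithmic inversion. Our coordinate axes converge, as the margin vanishes, to those of its limiting norm.

The remaining tools are classical. Our energy identity is a damped form of the leapfrog energy identity (see, e.g., Chaumont-Frelet & Ern, 2024). Comparison with nonnegative matrices and telescoping of rank-one products are standard for the joint spectral radius (Jungers, 2009; Liu & Xiao, 2011; Ahmadi & Parrilo, 2012). These references are for credit; every step used is proved below.

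**Contributions.** First, we show that an entrywise estimate in the right coordinates loses nothing, because the extremal rules have no sign cancellation there. Second, we deduce two scalar stability tests, valid for every margin, interval and retention. They prove the source's main theorem, its Theorem 2. Third, we obtain its full-reset theorem and finite-margin optima from the same estimate, together with two refinements.

## 2 Model and scope

In a scalar quadratic mode with position error $e$ and velocity $v$, a heavy-ball step and a restart act on $(e,v)$ by

$$A(a,\beta)=\begin{pmatrix}1-a&\beta\\-a&\beta\end{pmatrix},\qquad J(r)=\operatorname{diag}(1,r),\quad 0\le r\le1. \tag{1}$$

For $0<s<1$, with $\rho$ denoting spectral radius, the admissible rules are

$$\mathcal A_s=\{A(a,\beta):\beta\ge0,\ \rho(A)\le s\}. \tag{2}$$

This class contains $A_\pm=A((1\mp s)^2,s^2)$, which has the double eigenvalue $\pm s$.

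A policy $(h,r)$, with $h\ge1$ an integer, has blocks $A^hJ(r)$ for $A\in\mathcal A_s$. Call it *stable* if, for some $\Gamma<\infty$ and $\gamma<1$, all products of $n$ blocks have norm at most $\Gamma\gamma^n$. Let $h_{\rm reset}(s)$ be the least $h$ for which $(h,0)$ is stable. Let $h_\star(s)$ be the least $h$ for which some $(h,r)$ is stable.

Put $\delta=-\log s$ and $\varphi=(1+\sqrt5)/2$. All limits are taken as $s\uparrow1$. Absolute values of matrices, and inequalities between matrices, are entrywise.

**Coordinates.** The proof uses

$$y_1=e+s(e-v),\qquad y_2=e-s(e-v). \tag{3}$$

This invertible change of variables is common to all of $\mathcal A_s$, so it does not affect stability. Appendix A.1 checks that $A_+$, $A_-$ and $J(r)$ become, respectively,

$$s\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad -s\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad K=\begin{pmatrix}1-c&b\\c&1-b\end{pmatrix}, \tag{4}$$

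where

$$b=\tfrac12(1-r)(1+s),\qquad c=\tfrac12(1-r)(1-s),\qquad 0\le c\le b<1.$$

## 3 Full reset: the baseline interval

The main theorem includes a comparison with full reset, so we reprove that case too.

**Theorem 1** (Full reset; Anonymous, 2027, Theorem 1)**.** *For $h\ge1$, the maximum of $|(A^h)_{11}|$ over $\mathcal A_s$ is $D_s(h)=s^h[1+h(1+s)]$, and $A_-$ attains it. The policy $(h,0)$ is stable exactly when $D_s(h)<1$. Moreover,*

$$\delta h_{\rm reset}(s)=\log(1/\delta)+\log\log(1/\delta)+\log2+o(1). \tag{5}$$

**Why one number decides.** A full reset has rank one, so products of blocks reduce to products of the scalars $(A^h)_{11}$. Appendix A.3 bounds these scalars and completes the proof.

## 4 Partial retention: two scalar tests

**Theorem 2** (Optimal retention; Anonymous, 2027, Theorem 2)**.** *The shortest stable interval satisfies*

$$\delta h_\star(s)=\log(1/\delta)+\log\log(1/\delta)+\log(2/\varphi)+o(1). \tag{6}$$

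*For every choice of retentions $r_s$ making $(h_\star(s),r_s)$ stable,*

$$r_s\longrightarrow\varphi^{-2}=(3-\sqrt5)/2. \tag{7}$$

*The saving over full reset is $h_{\rm reset}-h_\star=[\log\varphi+o(1)]/\delta$.*

We derive it from the following nonasymptotic statement.

**Proposition 3** (Scalar stability tests)**.** *Let $0<s<1$, $h\ge1$ and $0\le r\le1$. If $(h,r)$ is stable, then*

$$2hs^h\max\{b,\sqrt r\}<1. \tag{8}$$

*In the other direction, $(h,r)$ is stable whenever*

$$s^h(1+2hm+m^2)<1,\qquad m=\max\{b,\sqrt{1-b}\}. \tag{9}$$

**Why the tests hold.** Up to an overall sign, the matrices in (4) are nonnegative. A diagonal entry of at least one in a product of the two extremal blocks therefore rules out stability, which gives (8). For (9), the restart satisfies $K\le\xi\xi^T$ with $\xi=(1,m)^T$. This rank-one bound reduces every product to scalars, as with full reset. Appendix A.4 gives the details.

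**Where the golden ratio enters.** Choosing the best $r$ in each test shows, for $s\ge1/4$, that

$$s^h(2h+\sqrt5)<\varphi\ \Longrightarrow\ \text{some }(h,r)\text{ is stable}\ \Longrightarrow\ (1+s)hs^h<\varphi. \tag{10}$$

These two bounds force $2h_\star s^{h_\star}\to\varphi$, and taking logarithms gives (6). Appendix A.5 proves this and (7).

**Beyond the asymptotic statement.** The source's expansion determines $h_\star$ up to $o(1/\delta)$ steps. The present argument gives more, as Appendix B shows.

**Corollary 4** (Two rules, one step)**.** *For every $s,h,r$, stability over $\mathcal A_s$ is equivalent to stability over $\{A_+,A_-\}$. If $h_0$ is the least positive integer with $(1+s)h_0s^{h_0}<\varphi$, then $h_\star\in\{h_0,h_0+1\}$ for all $s$ sufficiently close to one.*

Tests (8) and (9) also give $h_\star=93,292,669$ at $1-s=0.05,0.02,0.01$, using the source's own retentions.

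## 5 Discussion

The source also considers an entrywise bound, its equation (12), and observes that it discards useful cancellation. That loss comes from working in the coordinates $(e,v)$. In the coordinates (3), the entrywise bound is attained by both extremal rules. This removes the trace polynomials, the preliminary localization, the classification of limit matrices, and the interval covers. The source's checkpoint theorem and experiments are separate matters and are not treated here.

## A Complete proofs of Theorems 1 and 2

### A.1 The matrices in the new coordinates

Let $A\in\mathcal A_s$ have eigenvalues $s\lambda_1,s\lambda_2$, and set

$$p=\tfrac14(1+\lambda_1)(1+\lambda_2),\qquad q=\tfrac14(1-\lambda_1)(1-\lambda_2).$$

The $\lambda_i$ lie in the closed unit disk and are real or conjugate. Hence

$$p,q\ge0,\qquad p+q=\tfrac12(1+\lambda_1\lambda_2)\le1.$$

The trace and determinant of $A$ are $1-a+\beta=2s(p-q)$ and $\beta=s^2(2p+2q-1)$. One step gives $e^+=(1-a+\beta)e-\beta(e-v)$. Substituting $e=(y_1+y_2)/2$ and $s(e-v)=(y_1-y_2)/2$ yields

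$$e^+/s=(\tfrac12-2q)y_1+(2p-\tfrac12)y_2.$$

Since $e^+-v^+=e$, we have $y^+=(e^++se,\ e^+-se)$. Thus $A$ becomes $sC$, where

$$C=\begin{pmatrix}1-2q&2p\\-2q&2p-1\end{pmatrix}.$$

The rules $A_+$ and $A_-$ have $(p,q)=(1,0)$ and $(0,1)$, giving the first two matrices in (4). A restart adds $(1-r)sv=by_2-cy_1$ to $y_1$ and subtracts it from $y_2$. This gives $K$.

### A.2 One entrywise bound for all powers

We claim that, for every $h\ge0$,

$$|C^h|\le\begin{pmatrix}1&2hp\\2hq&1\end{pmatrix}. \tag{11}$$

**Diagonal entries.** Put $E(y)=qy_1^2+py_2^2$ and $d=qy_1-py_2$. Then $Cy=(y_1-2d,\ -y_2-2d)$, so

$$E(Cy)=E(y)-4(1-p-q)d^2\le E(y).$$

Iterating from the two coordinate vectors gives $q(C^h)_{11}^2\le q$ and $p(C^h)_{22}^2\le p$. This proves the diagonal bounds when $pq>0$. When $pq=0$, they hold because $C$ is triangular with diagonal entries in $[-1,1]$.

**Off-diagonal entries.** The identity $C^{h+1}=CC^h$ and the diagonal bounds give

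$$|(C^{h+1})_{12}|\le|(C^h)_{12}|+2p,\qquad |(C^{h+1})_{21}|\le|(C^h)_{21}|+2q.$$

Induction from $C^0=I$ proves (11).

### A.3 Proof of Theorem 1

The state $(e,v)=(1,0)$ has $y=(1+s,1-s)$, and the position is always $(y_1+y_2)/2$. By (11),

$$|(A^h)_{11}|\le s^h[1+hq(1+s)+hp(1-s)]\le D_s(h).$$

By (4), equality holds for $A_-$. Since $J(0)A^hJ(0)=(A^h)_{11}J(0)$, a product of $n$ blocks equals $A_n^hJ(0)\prod_{i<n}(A_i^h)_{11}$. The matrix factor is uniformly bounded by (11). Thus $D_s(h)<1$ is sufficient for stability, and repeating $A_-$ shows that it is necessary.

For fixed $h$ we have $D_s(h)\to1+2h>1$, so $h_{\rm reset}\to\infty$. At $h=h_{\rm reset}$, minimality gives $D_s(h)<1\le D_s(h-1)$, and hence $2hs^h\to1$. Expansion (5) is now the case $\ell=1$ of the following fact.

**Inversion.** *If $h\to\infty$ and $2hs^h\to\ell\in(0,\infty)$, then*

$$\delta h=\log(1/\delta)+\log\log(1/\delta)+\log(2/\ell)+o(1). \tag{12}$$

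Indeed, $t=\delta h$ satisfies $t=\log h+\log(2/\ell)+o(1)$, so $t\to\infty$. Substituting $h=t/\delta$ gives

$$t-\log t=\log(1/\delta)+\log(2/\ell)+o(1).$$

Therefore $t\sim\log(1/\delta)$, so $\log t=\log\log(1/\delta)+o(1)$. This proves (12). ∎

### A.4 Proof of Proposition 3

**Necessity.** Up to sign, the blocks of $A_+$ and $A_-$ are the nonnegative matrices

$$X_+=s^h\begin{pmatrix}1&2h\\0&1\end{pmatrix}K,\qquad X_-=s^h\begin{pmatrix}1&0\\2h&1\end{pmatrix}K.$$

A nonnegative matrix $X$ satisfies $(X^n)_{ii}\ge(X_{ii})^n$. Stability therefore forces

$$1>(X_-)_{22}\ge2hs^hb,$$

$$1>(X_+X_-)_{11}\ge(X_+)_{12}(X_-)_{21}\ge(2hs^h)^2(1-b)(1-c).$$

Since $(1-b)(1-c)\ge1-b-c=r$, this proves (8).

**Sufficiency.** Let $\xi=(1,m)^T$ and $\gamma=s^h(1+2hm+m^2)$. Because $c\le b\le m$ and $1-b\le m^2$, we have $0\le K\le\xi\xi^T$. For any sequence of admissible rules, write $P_i=s^hC_i^h$. By (11) and $p+q\le1$, each satisfies $\xi^T|P_i|\xi\le\gamma$. Hence

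$$|P_nK\cdots P_1K|\le|P_n|\xi\xi^T\cdots|P_1|\xi\xi^T\le\gamma^{n-1}|P_n|\xi\xi^T.$$

The factor $|P_n|$ is uniformly bounded by (11), so $\gamma<1$ implies stability. ∎

### A.5 Proof of Theorem 2

Let $M(r)=\max\{1-r,\sqrt r\}$. Since $\varphi^{-1}+\varphi^{-2}=1$, this function decreases strictly to the value $1/\varphi$ at $r=\varphi^{-2}$ and then increases strictly. By (8), every stable policy satisfies

$$\frac1\varphi\le M(r)<\frac1{(1+s)hs^h}. \tag{13}$$

This is the second implication in (10). For the first, take $r=1-2/[\varphi(1+s)]$, which lies in $[0,1]$ when $s\ge1/4$. Then $b=m=1/\varphi$, and (9) reads $s^h(2h+\sqrt5)<\varphi$. In particular, $h_\star$ is finite.

For fixed $h\ge1$ we have $(1+s)hs^h\to2h>\varphi$, so (10) forces $h_\star\to\infty$. Now put $h=h_\star$. Some retention is stable at $h$ and none is stable at $h-1$, so (10) gives

$$(1+s)hs^h<\varphi\le s^{h-1}(2h-2+\sqrt5).$$

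Both outer expressions equal $(1+o(1))\,2hs^h$. Thus $2hs^h\to\varphi$, and (12) proves (6).

The upper bound in (13) now tends to $1/\varphi$. Every stabilizing choice $r_s$ therefore has $M(r_s)\to1/\varphi$, which proves (7). Subtracting (6) from (5) gives the saving over full reset. ∎

## B Further consequences

Nothing in this appendix is needed for Theorems 1 and 2.

### B.1 Proof of Corollary 4

By (11) and $q\le1-p$, every block satisfies

$$|s^hC^hK|\le pX_++(1-p)X_-.$$

A product of $n$ blocks is therefore bounded entrywise by a convex combination of length-$n$ products of $X_+$ and $X_-$. Stability of the pair implies stability of the class. The converse holds because $A_\pm\in\mathcal A_s$.

Next, (10) gives $h_\star\ge h_0$. As in Appendix A.5, $h_0\to\infty$. Hence $s^{h_0}<\varphi/h_0\to0$, and so $(1-s)h_0\to\infty$. Once $(1-s)h_0\ge2+\sqrt5$,

$$s^{h_0+1}(2h_0+2+\sqrt5)\le(1+s)h_0s^{h_0}<\varphi.$$

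Then (10) gives $h_\star\le h_0+1$. ∎

### B.2 The three finite-margin optima

Write $x=hs^h$. Test (8) requires $1-r<1/[(1+s)x]$ and $r<1/(4x^2)$. Adding these eliminates $r$:

$$G_s(x):=\frac1{(1+s)x}+\frac1{4x^2}>1. \tag{14}$$

**Table 1:** Scalar checks for the source's three optima. In each row, $(N-1)s^{N-1}>x_0$. The only large powers needed are $0.95^{92}=0.0089242\ldots$, $0.98^{291}=0.0027976\ldots$ and $0.99^{668}=0.0012142\ldots$.

| $s$ | $N$ | $r$ | Left side of (9) at $(N,r)$ | $x_0$ | $G_s(x_0)$ |
|---|---|---|---|---|---|
| 0.95 | 93 | 0.3727 | $<0.995$ | 0.821 | $<0.996$ |
| 0.98 | 292 | 0.378 | $<0.997$ | 0.814 | $<0.998$ |
| 0.99 | 669 | 0.38 | $<0.998$ | 0.811 | $<0.9998$ |

The fourth column shows that $(N,r)$ is stable. The function $h\mapsto hs^h$ is log-concave and exceeds $x_0$ at both $h=1$ and $h=N-1$, so it exceeds $x_0$ between them. Since $G_s$ is decreasing, (14) fails for every $h<N$. Thus $h_\star=N$ in each row. ∎
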